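# FACETS WITH 0–1 COEFFICIENTS FOR A KNAPSACK INEQUALITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Balas, Hammer–Johnson–Peled and Wolsey that describes, by means of strong covers, the non-elementary facets with 0–1 coefficients of a full-dimensional knapsack polytope. A candidate inequality determines $n$ points on its hyperplane. These points are always affinely independent, which gives sufficiency. Each is the lightest point of its kind, which gives necessity.

The same points yield the dimension of the face when a valid candidate is not a facet, and the argument carries over to full-dimensional regular 0–1 polytopes.

## 0. Introduction

The central result of Wolsey [7] is his Theorem 3.3, a necessary and sufficient condition for an inequality with 0–1 coefficients to be a non-elementary facet of a knapsack polytope. For its proof he refers to Balas [1] and to Hammer, Johnson and Peled [4]. Here it is proved in full, under the assumptions of [7], from the definitions alone. No lifting is used, no matrix has to be shown nonsingular, and no dominating inequality is constructed.

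Section 2 reduces the facet property to the feasibility of $n$ explicit points and the infeasibility of one more. Section 3 observes that these tests are the conditions of the theorem, which completes the proof. Sections 4 and 5 record two by-products, and Section 6 compares the argument with earlier ones and identifies what it borrows.

## 1. Definitions and notation

Let $N=\{1,\dots,n\}$, and consider

$$\sum_{j\in N}a_jx_j\le a_0,\qquad x\in\{0,1\}^n. \tag{1}$$

**Assumption 1.1.** As in [7], $a_0\ge a_1\ge\dots\ge a_n\ge0$. Equal coefficients and zero coefficients are allowed.

A subset $X$ of $N$ is identified with its 0–1 vector, and $e_j$ is the $j$th unit vector. The *weight* of $X$ is $a(X)=\sum_{j\in X}a_j$, and $X$ is *feasible* if $a(X)\le a_0$. The *last* $q$ elements of a set are its $q$ largest indices. They form a lightest $q$-element subset of it.

**Definition 1.2.** An inequality is *valid* if every feasible point satisfies it. A valid inequality with nonzero left-hand side is a *facet* (a "face" in [7]) if it holds with equality at $n$ affinely independent feasible points. Facets of the form $x_j\ge0$ or $x_j\le1$ are *elementary*.

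**Definition 1.3** [7]. A set $S=\{j_1<\dots<j_r\}$ is a *strong $k$-cover* if $j_1=k$ and

- (C1) $a(S)>a_0$;
- (C2) $a(S)-a_j\le a_0$ for every $j\in S$;
- (C3) $a(S)-a_{j_1}+a_\kappa\le a_0$, where $\kappa$ is the least index above $j_1$ that is not in $S$, if there is one.

By (C1) and Assumption 1.1, $r\ge2$. The *extension* of $S$ is $E(S)=\{1,\dots,j_1-1\}\cup S$.

## 2. Lightest points

Fix an inequality

$$\sum_{j\in T}x_j\le m,\qquad T\subseteq N,\quad m\text{ an integer},\quad 1\le m<|T|, \tag{2}$$

and let $H$ be the hyperplane on which it holds with equality. Let $S=\{j_1<j_2<\dots<j_{m+1}\}$ consist of the last $m+1$ elements of $T$. For each $j\in N$, we change coordinate $j$ of $S$ and then drop the first elements of $S$ until $H$ is reached:

$$X^j=\begin{cases}
S-e_j & \text{if } j\in S,\\
S+e_j-e_{j_1} & \text{if } j\notin T,\\
S+e_j-e_{j_1}-e_{j_2} & \text{if } j\in T\setminus S.
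\end{cases} \tag{3}$$

**Theorem 2.1.** *The inequality (2) is a facet if and only if*

$$S\text{ is infeasible and }X^1,\dots,X^n\text{ are feasible.} \tag{4}$$

**Proof.** Since $S$ is a lightest 0–1 point violating (2), the inequality is valid exactly when $S$ is infeasible. The points $X^j$ have two properties.

(a) *They are affinely independent.* The vector $X^j-S$ is $-e_j$ for $j\in S$, and for $j\notin S$ it is $e_j$ plus one or two of those vectors. So the $n$ vectors $X^j-S$ span $\mathbb R^n$, and are linearly independent.

(b) *$X^j$ is lightest among the 0–1 points of $H$ that differ from $S$ in coordinate $j$.* Such a point contains exactly $q$ elements of $T\setminus\{j\}$, where $q=m,\ m,\ m-1$ in the three cases of (3). Apart from the prescribed coordinate $j$, the point $X^j$ contains the last $q$ elements of $T\setminus\{j\}$ and nothing else.

If every $X^j$ is feasible, (a) gives $n$ affinely independent feasible points of $H$. If some $X^j$ is infeasible, then by (b) every feasible point of $H$ agrees with $S$ in coordinate $j$. As $|T|\ge2$, these points lie in two distinct hyperplanes, so no $n$ of them are affinely independent. ∎

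## 3. Facets and strong covers

It remains to write (4) in the language of Definition 1.3.

**Theorem 3.1** ([7, Theorem 3.3]; also [1, 4]). *Under Assumption 1.1, $\sum_{j\in T}x_j\le|T|-k$ is a non-elementary facet of (1) if and only if there is a set $S=\{j_1<\dots<j_r\}$ such that*

1. *$T=E(S)$;*
2. *$S$ is a strong $k$-cover;*
3. *$|T|-k=|S|-1$;*
4. *$a_1+a(S)-a_{j_1}-a_{j_2}\le a_0$.*

**Proof.** Put $m=|T|-k$. Each side of the equivalence places us in the setting of Section 2. For a facet, $m$ is an integer between $0$ and $|T|$. At either extreme, equality fixes every $x_j$ with $j\in T$, so $|T|=1$, and the inequality is $x_j\le0$ (not valid) or $x_j\le1$ (elementary). On the other side, conditions 1–3 give $1\le m<|T|$ and force $S$ to be the last $m+1$ elements of $T$.

We therefore take $S$ as in Section 2, so that condition 3 holds. By Theorem 2.1 it suffices to show that (4) is equivalent to conditions 1, 2 and 4.

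Statement (4) implies condition 1. Indeed, for $j\notin T$ it gives $a(X^j)\le a_0<a(S)$, hence $a_j<a_{j_1}$, hence $j>j_1$. Thus $T$ contains every index below $j_1$, and its remaining elements form $S$.

So in both directions we may assume $T=E(S)$. Then $|T|=j_1+m$, that is, $j_1=k$. The parts of (4) now read as follows.

- Infeasibility of $S$ is (C1).
- Feasibility of $X^j$ for all $j\in S$ is (C2).
- Feasibility of $X^j$ for all $j\notin T$ is (C3), because $X^\kappa$ is the heaviest of these points. Both are void if $T=N$.
- Feasibility of $X^j$ for all $j\in T\setminus S=\{1,\dots,k-1\}$ is condition 4, because $X^1$ is the heaviest of these points. If $k=1$ there are none, and condition 4 repeats (C2) for $j=j_2$. ∎

The case $k=1$ is Wolsey's Theorem 3.2, which thus needs no separate proof.

**Corollary 3.2** [7]. *Under Assumption 1.1, $\sum_{j\in T}x_j\le|T|-1$ is a non-elementary facet if and only if $T$ is a strong 1-cover.*

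## 4. Faces of lower dimension

Properties (a) and (b) also measure how far (2) is from being a facet.

**Theorem 4.1.** *In the setting of Section 2, let $J=\{j: X^j\text{ is feasible}\}$. The points $X^j$, $j\in J$, form an affine basis for the feasible points of $H$. Hence, if (2) is valid, it defines a face of dimension $|J|-1$ of the integer hull of (1), the empty face having dimension $-1$.*

**Proof.** By (b), $Y-S$ is supported on $J$ for every feasible $Y\in H$. This applies in particular to the $|J|$ vectors $X^j-S$, $j\in J$. They are linearly independent by the proof of (a), so they form a basis of the vectors supported on $J$. For every feasible $Y\in H$ we can therefore write

$$Y-S=\sum_{j\in J}\lambda_j(X^j-S).$$

Summing the coordinates in $T$ gives $\sum_{j\in J}\lambda_j=1$. So $Y$ is an affine combination of the affinely independent points $X^j$, $j\in J$. ∎

**Example 4.2.** Take $4x_1+2x_2+2x_3+x_4+x_5\le4$, from [7, Example 7.3], and the candidate

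$$x_1+x_2+x_3+x_4\le2.$$

Here $S=\{2,3,4\}$ has weight 5, so the candidate is valid. The points (3) are:

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $X^j$ | $\{1,4\}$ | $\{3,4\}$ | $\{2,4\}$ | $\{2,3\}$ | $\{3,4,5\}$ |
| weight | 5 | 3 | 3 | 4 | 4 |

Only $X^1$ is infeasible, so the face has dimension 3 and lies in $x_1=0$. If $a_1$ is lowered to 3, all five points are feasible and the candidate becomes a facet.

## 5. Regular polytopes

Hammer, Johnson and Peled [4] characterized the facets with 0–1 coefficients in a wider setting, where there is an order on the variables but no single weight function. The proof above applies there as well.

**Definition 5.1** [4, 7]. A family of subsets of $N$, whose members are called feasible, is *regular* if a feasible set stays feasible when one of its elements is deleted, or is replaced by a larger index not in the set.

For such a family we read (C1) as "$S$ is infeasible". We read (C2), (C3) and condition 4 as the feasibility of

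$$S\setminus\{j\},\qquad (S\setminus\{j_1\})\cup\{\kappa\},\qquad (S\setminus\{j_1,j_2\})\cup\{1\},$$

respectively.

**Theorem 5.2.** *With this reading, Theorems 2.1, 3.1 and 4.1 hold for every regular family that contains all singletons.*

**Proof.** Apart from the feasibility of singletons, the weights were used in three ways.

First, we passed from a feasible point violating (2) to $S$, and from a feasible point of $H$ differing from $S$ at $j$ to $X^j$. Suppose that a feasible set $Y$ has at least $q$ elements in a set $R$, and let $L$ be the last $q$ elements of $R$. Then $|(Y\cap R)\setminus L|\ge|L\setminus Y|$, and every element of the former set is smaller than every element of the latter. Replacements and deletions therefore show that $(Y\setminus R)\cup L$ is feasible. Taking $R=T$ or $R=T\setminus\{j\}$ and deleting the surplus elements gives $S$ or $X^j$.

Second, we deduced from (4) that $j>j_1$ for $j\notin T$. If $j<j_1$, replacing $j$ by $j_1$ in $X^j$ would make $S$ feasible.

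Third, within each of the last two cases of (3), we used that feasibility of $X^i$ implies feasibility of $X^j$ when $i<j$. This is the replacement of $i$ by $j$. ∎

## 6. Conclusions

Theorem 3.1 belongs to the authors of [1, 4, 7], and only the route to it is at issue here. Our account of the proofs in [1, 4, 5] is from recollection and has not been checked against their full texts.

- The direct proof of Balas [1] obtains sufficiency from a nonsingular block matrix of feasible points. It obtains necessity by a separate analysis of the ways in which the conditions can fail.
- The lifting approach of [4, 7], which builds on Padberg [6], starts from a cover facet in fewer variables. It needs a lifting theorem and control of the lifted coefficients. Balas and Zemel [2] develop this into a description of all facets arising from minimal covers.
- Laurent [5] proves a sufficient condition for general independence systems, by connectivity of a critical graph, and relates it to the knapsack case.

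Several of our ingredients are old. Points of the form (3) are the customary ones in proofs of sufficiency. The fact that no coordinate is constant on a non-elementary facet is standard, and is used in [7, Theorem 7.1]. Chen and Zhu [3], whose method is the closest to ours, use lightest solutions to recognize facets with a fixed number of distinct coefficients. The validity test in the first sentence of the proof of Theorem 2.1 is a special case of the argument for their Proposition 1.

The simplification comes from defining $S$ by the inequality, before anything is known about covers, and then referring every point to $S$. With $S$ as origin, independence is visible in (3) without calculation. Because each $X^j$ is a lightest point of $H$ differing from $S$ at $j$, the points that prove sufficiency also prove necessity, and the separate analysis of the conditions disappears. We have not seen this arrangement, or the formula of Theorem 4.1, stated elsewhere.
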